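# Learning to Clear Decentralized Matching Markets at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a decentralized matching market can learn to clear when all of its $m$ agents learn at once, each from the number of its own offers that are accepted. Cohorts of applicants are i.i.d. across periods and each agent's utility has a bounded density. Preferences are otherwise arbitrary. We give a randomized rule, run on a common clock without communication, that stops after $\widetilde O(\kappa/\varepsilon^2)$ periods. With high probability, its cutoffs clear the market in expectation up to an $\varepsilon$ fraction of a cohort.

Here $\kappa$ is a known bound on the noise in enrollments. It is constant when cohorts have at least $m$ applicants, i.i.d. given a bounded popularity shock, and the learning time is then polylogarithmic in $m$. In the worst case, a planner who sees all preferences needs $\Omega(\kappa/\varepsilon^2)$ periods, and agents that share one anonymous deterministic rule need $\Omega(m)$.

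We also study rolling admissions with $n$ applicants who are i.i.d. given an unknown state. In every state, our rule yields a matching that becomes stable after an expected $\widetilde O(m^{1/3}n^{2/3})$ deletions of applicants and changes to quotas. In the worst case, no online mechanism improves this order by more than logarithmic factors.

## 1. Introduction

A clearinghouse has an economic role and a statistical one. It resolves competition for scarce places, and it pools information that no participant holds alone. A market without a clearinghouse must do both jobs through the experience of its participants. This paper measures how much more experience that takes.

Dai and Jordan (2021a) brought statistical learning to this setting, with college admissions as the leading example. In their model, a college estimates acceptance probabilities from its own history and admits applicants above a calibrated cutoff. They prove a rate for this estimate and derive asymptotic incentive, stability and fairness properties. Their acceptance probabilities are defined for fixed strategies of the other colleges. When every college learns, however, each revision of a cutoff changes what the others are estimating. Their analysis leaves open whether the market as a whole then settles, and how long it takes.

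There are reasons to expect it to be slow. A college does not see the offers that defeated its own. A change in one cutoff can travel through a long chain of colleges. If colleges largely agree about applicants, a very small error in a cutoff can fill a college many times over or leave it empty.

We show that these obstacles cost only logarithmic factors in the worst case. For i.i.d. cohorts and utilities with bounded densities, colleges that see only their own enrollments can learn market-clearing cutoffs at nearly the minimax rate of a planner who sees everything. We need no unique stable matching, no parametric model of choice, and no lower bound on how demand responds to cutoffs.

### 1.1 Related Work

**College Admissions.** The model goes back to Gale and Shapley (1962). Azevedo and Leshno (2016) characterize stable matchings by market-clearing cutoffs. Che and Koh (2016) show that, under aggregate uncertainty, one simultaneous round of offers leads to unfair equilibria. The closest works to ours are Dai and Jordan (2021a,b), whose rates concern the estimation problem of one agent. Our rate concerns the outcome when all agents learn together.

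**Learning in Matching Markets.** Liu et al. (2021), Maheshwari et al. (2022), Etesami and Srikant (2024) and Shah et al. (2024) study a fixed population whose members learn their own preferences. In our setting, agents know their preferences, applicants are new in every period, and the unknown object is demand. Babichenko et al. (2017) study stability under irrevocable online decisions in a secretary model. Our rolling procedure follows the learn-then-commit pattern of Devanur and Hayes (2009).

**Distributed Matching and Price Adjustment.** Floréen et al. (2010), Ostrovsky and Rosenbaum (2015), and Chang and Chatterjee (2026) find matchings with few blocking pairs in few rounds. There, both sides of a fixed instance run the protocol and exchange exact messages. Cole and Fleischer (2008) prove fast convergence of local price updates under bounds on demand elasticities, which we do not assume.

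**Fixed-Point Computation.** Our comparison inequality is a form of the relation between order preservation and $\ell_1$-nonexpansiveness (Crandall and Tartar, 1980). For nonexpansive maps in general norms with a noisy oracle, Bravo and Contreras (2024) obtain $\widetilde O(\varepsilon^{-5})$ samples, with constants that depend on the norm. Chen and Daskalakis (2026) compute $\ell_1$ fixed points with a centralized algorithm and an exact oracle, in time polynomial in the dimension and $\log(1/\varepsilon)$. They use a sign inequality and one exponential-weights learner per coordinate, as we do.

**Techniques.** Our learner combines probabilistic bisection (Horstein, 1963) with exponential weights (Freund and Schapire, 1997). Our stages adapt recursive regularization (Allen-Zhu, 2018) to $\ell_1$. The geometric growth of offers is in the spirit of Luby and Nisan (1993). The statistical lower bounds use Assouad's method (Tsybakov, 2009).

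### 1.2 Contributions and Outline

All results are for the model of Section 2, with i.i.d. cohorts and bounded utility densities.

- We show that a common anonymous deterministic rule can need $\Omega(m)$ periods (Theorem 2).
- We introduce a randomized rule, *forecast bisection*, that reaches total imbalance $\varepsilon$ in $\widetilde O(\kappa/\varepsilon^2)$ periods (Theorem 3). We prove a lower bound for centralized procedures that matches it up to logarithmic factors (Theorem 4).
- We bound the total gain from unilateral deviations at the learned cutoffs, when penalties apply to expected enrollment (Theorem 5).
- We show that the minimax instability of rolling admissions is $m^{1/3}n^{2/3}$ up to logarithmic factors, with or without a central authority (Theorems 6 and 7).

Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Simultaneous Learning under Uncertain Preferences

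### 2.1 Running Example

There are $m\ge2$ agents $P_1,\dots,P_m$, which we think of as colleges. In each period a cohort of $n$ arms, or students, arrives. The agents simultaneously pull arms, that is, make offers. Each arm accepts its favorite acceptable offer, if it has one.

Agent $P_i$ wants to enroll a share $q_i\ge0$ of a cohort, where $\sum_iq_i\le1$. It sees its own utility for each arm and the responses to its own offers.

### 2.2 Utilities and Market Clearing

As in Dai and Jordan (2021a), an arm is worth $U_i=v+e_i\in[0,2]$ to $P_i$, where $v$ is a common score and $e_i$ is a private fit. Each arm strictly ranks the agents and the option of staying unmatched. Scores, fits and rankings may be dependent in any way.

**Assumption A.** Cohorts are i.i.d. across periods. For an arm chosen uniformly from a cohort, each $U_i$ has a density bounded by a known constant $B\ge1$.

For example, $B=1$ if each fit is uniform on $[0,1]$ and independent of the score. Only $\log B$ will enter our bounds.

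An *offer rule* is a measurable function $\sigma_i:[0,2]\to[0,1]$. Agent $P_i$ pulls an arm when a fresh uniform lottery number falls below $\sigma_i(U_i)$. A *cutoff* $b_i\in\mathbb R$ is the rule $\mathbf 1\{U_i\ge b_i\}$. Let $Y_i$ be the share of the cohort that accepts $P_i$, and put

$$\nu_i(\sigma)=\mathbb E Y_i,\qquad w=1/m,\qquad N_i(\sigma)=\nu_i(\sigma)+w .$$

We call $N_i$ the *load*. Adding $w$ keeps loads away from zero, and $\sum_iN_i\le2$. The *imbalance* of a cutoff profile is

$$\mathcal I(b)=\sum_{i=1}^m\Big[(\nu_i(b)-q_i)^++\mathbf 1\{b_i>0\}\,(q_i-\nu_i(b))^+\Big]\in[0,2].$$

It counts all over-enrollment, together with the vacancies of agents that post a positive cutoff. The equation $\mathcal I(b)=0$ is the market-clearing condition of Azevedo and Leshno (2016).

### 2.3 Enrollment Uncertainty

Arms in one cohort may be dependent, for instance through a state of the world. We say that the market has *dispersion at most* $\kappa\ge1$ if, for every profile $\sigma$ and every $i$,

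$$\mathbb E\exp\Big(\theta\,\frac{Y_i-\nu_i}{N_i}\Big)\le \exp(\kappa\theta^2)\qquad\text{for }|\theta|\le1/\kappa. \tag{1}$$

**Lemma 1.**

(a) *If a cohort consists of $g\le m$ i.i.d. blocks of equal size, then (1) holds with $\kappa=m/g$. In particular, it always holds with $\kappa=m$.*

(b) *Suppose arms are i.i.d. given a state $\omega$, and $\mathbb E[Y_i\mid\omega]\le\rho N_i$ for all $\sigma$ and $i$, where $\rho\ge1$. Then (1) holds with $\kappa=\rho(1+m/n)$.*

In case (b), $\kappa\le2\rho$ whenever $n\ge m$ and no state raises an agent's expected enrollment above $\rho$ times its average.

Low noise does not by itself make learning easy. Call a learning rule *anonymous and deterministic* if an agent's offers and final cutoff are fixed functions of its quota and its observations, with the same functions for all agents. Examples include moving a common initial cutoff in proportion to excess demand, and refitting it deterministically to one's past yields.

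**Theorem 2.** *For every $n\ge m$, there is a market with $B=1$ and dispersion at most $2$ in which every anonymous deterministic rule, run for $T\le m/2-1$ periods, outputs cutoffs with $\mathcal I\ge1/4$.*

## 3. Nearly Optimal Learning in Decentralized Matching

### 3.1 Algorithm

Each agent makes its cutoff an increasing function of a *forecast* of its own load. A profile of forecasts is *self-consistent* if it equals the loads that it causes. The algorithm runs in stages. In each stage the agents estimate the self-consistent profile, and then they halve the sensitivity of their cutoffs to their forecasts.

Fix $\varepsilon,\delta\in(0,1/2]$. The agents share a clock and the constants

$$L=\Big\lceil\log_2\frac{100\,mB}{\varepsilon\delta}\Big\rceil,\quad K=2L,\quad \lambda=\frac{8m}{\varepsilon},\quad \eta=\frac{\varepsilon}{12000L},\quad J=\Big\lceil\frac{L}{\eta^2}\Big\rceil,$$

$$h=\ln(1+m),\quad S=3Lh,\quad R=\lceil30LS\rceil,\quad \zeta=\frac SR,\quad \ell=\Big\lceil\frac{640\,\kappa L}{\zeta^2}\Big\rceil .$$

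To *measure* an offer rule, $P_i$ uses it for $\ell$ periods and records $\widehat N_i$, defined as $w$ plus the average of $Y_i$. The ramp used in Step 1 is defined in Section 3.2.

> **Algorithm 1: Forecast bisection for agent $P_i$**
>
> Set $a_i^0=0$. For each stage $k=0,\dots,K-1$, assign to a forecast $y$ the cutoff
> $$\beta_i(y)=\lambda\,(a_i^k+2^{-k}y-w-q_i),$$
> and reset $\mu_i$ to the uniform distribution on $\mathcal Z=[w/2,4]$. Run $J$ *rounds* of Steps 1–3, then run Step 4.
>
> **Step 1.** Build the ramp from $\mu_i$ and set the position $s_i=0$.
>
> **Step 2.** For $r=0,\dots,R-1$, measure the rule at position $s_i$ and set
> $$\tau_i=\Big(5-\frac{s_i}S-\frac rR\Big)y_i(s_i),\qquad x_i=\frac12\Big(1-2\zeta-\frac{\widehat N_i}{\tau_i}\Big)^+,\qquad s_i\leftarrow\min\{S,\,s_i+x_i\}.$$
>
> **Step 3.** Measure the rule at the final position. With $y_i=y_i(s_i)$ and $y_i^+=y_i^+(s_i)$, define
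> $$\widehat g_i(z)=\Big(\frac{\widehat N_i}{y_i}-1\Big)\operatorname{sgn}(z-y_i)+2\cdot\mathbf 1\{y_i<z<y_i^+\}.$$
> Multiply the density of $\mu_i$ by $e^{\eta\widehat g_i}$ and renormalize.
>
> **Step 4.** Let $\widehat y_i^{\,k}$ be the average of the $J$ measurements from Step 3. Set $a_i^{k+1}=a_i^k+2^{-k-1}\widehat y_i^{\,k}$.
>
> **Output** the cutoff $\widehat b_i=\lambda(a_i^K-w-q_i)$.

### 3.2 The Ramp

Probabilistic bisection would use the median of $\mu_i$ as the forecast. If all agents did so at once, one of them could receive almost the whole cohort, and the others would learn very little. The ramp instead approaches the median from the side of strict cutoffs, and uses lotteries to enlarge the set of offers gradually.

We drop the index $i$. Let $d(y)=2\mu([w/2,y])-1$, which is continuous, strictly increasing, and zero at the median. Define

$$c_0=4,\qquad c_j=\max\big\{c_{j-1}/2,\ d^{-1}\big(d(c_{j-1})/2\big)\big\},\qquad j=1,\dots,3L .$$

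For a position $s\in[(j-1)h,jh)$, put $y(s)=c_j$ and $y^+(s)=c_{j-1}$. The endpoint $s=S$ belongs to the last segment. The rule at position $s$ pulls an arm

- with probability $1$ if $U\ge\beta(y^+(s))$;
- with probability $p=w\,(e^{s-(j-1)h}-1)$ if $\beta(y(s))\le U<\beta(y^+(s))$;
- with probability $0$ otherwise.

Along each segment $p$ rises from $0$ to $1$. The rule is therefore continuous and nondecreasing in $s$.

### 3.3 The Rate of Learning

**Theorem 3.** *Suppose that Assumption A holds, that the dispersion is at most $\kappa$, and that all agents run Algorithm 1. The algorithm stops after at most $C\kappa L^{10}/\varepsilon^2$ periods, where $C$ is an absolute constant. With probability at least $1-\delta$,*

$$\mathcal I(\widehat b)\le\varepsilon .$$

The proof rests on three facts.

1. The ramp keeps every load within ten times its forecast. An agent stops before the end of the ramp only if its load is well above its forecast (Lemma 9).
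2. Given this control, the agents' separate regret bounds add up to an $\ell_1$ bound on their distance from the self-consistent profile. Each regret is weighted by a load, and the loads sum to at most $2$, so no factor of $m$ appears (Lemma 10).
3. Accurate forecasts need not give accurate cutoffs, because demand can magnify forecast errors greatly. However, halving the sensitivity moves the self-consistent profile by at most twice the estimation error, however steep demand is (Lemma 11). After $K$ halvings, the forecasts have a negligible effect on the cutoffs.

Taking $\delta=\varepsilon$ and tuning $\varepsilon$ to a horizon $T$ gives

$$\mathbb E\,\mathcal I(\widehat b)=O\Big(\sqrt{\kappa/T}\,\log^5(mBT)\Big).$$

Pooling all information can remove at most the logarithmic factor.

**Theorem 4.** *Let $m$ be even, let $g\le m$ divide $n$, and put $\kappa=m/g$. Consider any procedure that observes all utilities and rankings of $T$ cohorts and outputs cutoffs $\widehat b$. There is a market satisfying Assumption A with $B=1$ and dispersion at most $\kappa$ in which*

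$$\mathbb E\,\mathcal I(\widehat b)\ge\frac1{160}\min\Big\{1,\sqrt{\kappa/T}\Big\}.$$

## 4. Properties of Forecast Bisection: Incentives, Stability and Fairness

### 4.1 Incentives

Given a penalty $\gamma_i\ge2$, define the payoff per arm by

$$\mathcal U_i(\sigma)=\mathbb E\big[U_i\,\mathbf 1\{\text{the arm accepts }P_i\}\big]-\gamma_i(\nu_i(\sigma)-q_i)^+ .$$

When the state is fixed, this is the population form of the payoff in Dai and Jordan (2021a, Eq. 6).

**Theorem 5.** *Every cutoff profile $b$ satisfies*

$$\sum_i\frac1{\gamma_i}\Big[\sup_{\sigma_i}\mathcal U_i(\sigma_i,b_{-i})-\mathcal U_i(b)\Big]\le\mathcal I(b).$$

*Under the conditions of Theorem 3, the left side at $\widehat b$ is therefore at most $\varepsilon$ with probability at least $1-\delta$.*

The supremum ranges over all offer rules, including rules that avoid highly valued arms.

### 4.2 Stability and Fairness in Every State

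If the state changes from year to year, cutoffs learned across years clear the market only on average. Theorem 3 allows cohorts of size one, so the agents can instead learn within a single season.

In *rolling admissions*, Nature draws a state that nobody observes. Then $n\ge m$ arms arrive one at a time, i.i.d. given the state. Each arm is irrevocably matched or left unmatched before the next one arrives. The quotas $Q_i=nq_i$ are integers, and they may be exceeded.

A matching is *stable* for given quotas if it respects them, matches arms only to acceptable agents, and has no blocking pair. An arm and an agent block if the arm prefers the agent to its match, and the agent has a vacancy or holds an arm of lower utility. In the latter case the arm has *justified envy* toward the arm held.

The *instability* $\operatorname{Inst}(\mathcal M)$ of a matching is the least value of

$$|E|+\sum_i|Q_i'-Q_i|$$

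such that deleting the set of arms $E$ leaves $\mathcal M$ stable for the integer quotas $Q'$. No arm is reassigned in this repair.

**Theorem 6.** *Suppose that in every state each $U_i$ has density at most $B$. Let the agents treat each arm as a period and run Algorithm 1 with $\kappa=m$ and*

$$\varepsilon=\delta=\min\big\{1/2,\ (m/n)^{1/3}\ln^{10/3}(2nB)\big\}.$$

*Let them apply $\widehat b$ to all later arms. Then, in every state,*

$$\mathbb E\operatorname{Inst}(\mathcal M)\le C\,m^{1/3}n^{2/3}\ln^{10/3}(2nB)$$

*for an absolute constant $C$. There is no justified envy among the arms that arrive after the algorithm stops.*

Thus the repair is a vanishing fraction of the market once $n/m$ grows faster than $\ln^{10}(2nB)$. The agents need no historical data and no prior over states. The order $m^{1/3}n^{2/3}$ is forced by irrevocable decisions, even with a central authority.

**Theorem 7.** *Let $m$ be even, let every quota equal $Q\ge Q_0$ for a suitable absolute constant $Q_0$, and let $n=2mQ$. Consider any online mechanism, including a randomized one that sees the utilities and ranking of each arriving arm. There is a distribution of arms with $B=2$ for which*

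$$\mathbb E\operatorname{Inst}(\mathcal M)\ge mQ^{2/3}/256 .$$

In this construction the fits are correlated with the arms' rankings, as our model allows.

## 5. Discussion

For i.i.d. cohorts with bounded utility densities, a central authority improves the minimax rate of learning clearing cutoffs by at most logarithmic factors. The same holds for the instability of rolling admissions.

The results have several limits. The constants and the powers of the logarithm are large, so Algorithm 1 establishes a rate and is not a practical admissions policy. The guarantee concerns total imbalance at the final cutoffs. It does not cover each agent separately, or the imbalance during learning. Theorem 5 covers deviations from the learned cutoffs, and does not address manipulation of the learning process.

Finally, when the state varies across single-stage markets, we do not learn the equilibrium of Che and Koh (2016), in which penalties are charged state by state. Whether agents can learn that equilibrium efficiently from their own enrollments is a natural next question.

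## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1: Dispersion

Suppose $0\le X\le c$ and $|\theta|c\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\theta(X-\mathbb EX)}\le\exp(\theta^2c\,\mathbb EX). \tag{2}$$

For (a), $Y_i/N_i$ is a sum of $g$ independent terms in $[0,m/g]$ whose means sum to at most $1$. Apply (2) to each term.

For (b), condition on $\omega$. Then $Y_i/N_i$ is a sum of $n$ independent terms in $[0,m/n]$ whose means sum to at most $\rho$. By (2), its fluctuation around the conditional mean contributes a factor of at most $\exp(\theta^2\rho m/n)$. The conditional mean lies in $[0,\rho]$ and has expectation at most $1$, so it contributes at most $\exp(\theta^2\rho)$. ∎

### A.2 Proof of Theorem 2: Deterministic Rules

Let scores be i.i.d. uniform on $[0,1]$, let all fits be zero, and let $q_i=1/(2m)$. Every arm finds all agents acceptable and ranks them $P_1\succ\dots\succ P_m$. Lemma 1(b) with $\rho=1$ gives dispersion at most $2$.

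Call an agent *idle* if none of its offers has been accepted so far. By induction, all idle agents have the same observations and make the same offers. Only the best of them can have an offer accepted, so at most one stops being idle in each period.

At least $m-T$ agents are idle at the end, and they output the same cutoff. If it is positive, at least $m-T-1\ge m/2$ of them have $\nu_i=0$, so $\mathcal I\ge1/4$. Otherwise every arm is matched, and $\mathcal I\ge1-\sum_iq_i=1/2$. ∎

### A.3 Proof of Theorem 3: The Rate of Learning

We use the following consequences of the parameter choices:

$$L\ge10,\qquad 2^L\ge200mB/\varepsilon,\qquad 2^{-2L}\le\eta,\qquad 1<h\le L,\qquad \frac1{31L}\le\zeta\le\frac1{30L}.$$

For the third, combine $2^{-L}\le\varepsilon/400$ with $2^{-L}\le1/(100L)$. The number of periods is

$$KJ(R+1)\ell=O(L)\cdot O(L^3/\varepsilon^2)\cdot O(L^3)\cdot O(\kappa L^3),$$

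as claimed. We bound the imbalance in five parts.

#### Part 1. The structure of demand

**Lemma 8.** *Let $\sigma,\sigma'$ be profiles with loads $N,N'$.*

(a) *Partition the agents into $H^+,H^-,H^0$ so that $\sigma_i\ge\sigma_i'$ on $H^+$ and $\sigma_i\le\sigma_i'$ on $H^-$. Then*

$$\sum_{H^+}(N_i-N_i')+\sum_{H^-}(N_i'-N_i)+\sum_{H^0}(N_i+N_i')\ge0 .$$

(b) *The load $N_i$ is nonincreasing in the other agents' rules. If $\sigma'\ge\sigma$, with equality outside a set $M$, then $\sum_MN_i'\ge\sum_MN_i$.*

(c) *For cutoff profiles, $\|N(b)-N(b')\|_1\le2B\|b-b'\|_1$.*

*Proof.* Use the same random arm and the same lottery numbers under both profiles.

(a) The constants $w$ cancel on $H^\pm$ and add a positive amount on $H^0$. It suffices to show that the arm's contribution to the sum is nonnegative. If it makes the same choice under both profiles, it contributes $0$ or $2$.

Suppose it chooses $i$ under $\sigma$ and $j\ne i$ under $\sigma'$. The choice $i$ contributes $+1$ unless $i\in H^-$ or $i$ is the outside option. In both exceptional cases, $i$ is also available under $\sigma'$. Likewise, $j$ contributes $+1$ unless $j\in H^+$ or $j$ is the outside option, and then $j$ is also available under $\sigma$. Strict preferences rule out both choices being exceptional. So one contributes $+1$ and the other at least $-1$.

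(b) Additional offers from rivals cannot make an arm accept $P_i$. An arm that accepts a member of $M$ under $\sigma$ still accepts a member of $M$ under $\sigma'$.

(c) The arm's set of offers changes with probability at most $B\|b-b'\|_1$. A change of choice affects at most two coordinates. ∎

For $u\in\mathbb R^m$, let $G(u)$ be the load vector at the cutoffs $b_i=\lambda(u_i-w-q_i)$. By Lemma 8(c), $G$ is Lipschitz in $\ell_1$ with constant $2B\lambda\le2^L$. By Lemma 8(a), for any signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_i(u_i-u_i')\ge0$,

$$\sum_i\varsigma_i\,\big(G_i(u)-G_i(u')\big)\le0 . \tag{3}$$

For $k=0,\dots,K$, put $F^k(y)=G(a^k+2^{-k}y)$. By Brouwer's theorem, $F^k$ has a fixed point $y^k\in[w,1+w]^m$. It is unique by (3), so it is determined by the history before stage $k$. This is the self-consistent profile, and $\|y^k\|_1\le2$. Put

$$\xi=2^{-4L},\qquad I_i^k=[y_i^k,\,y_i^k+\xi]\subset\mathcal Z.$$

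We write $\langle f\rangle_I$ for the average of a function $f$ over an interval $I$.

#### Part 2. The good event

Let $X_1,\dots,X_M$ be the values of $(Y_i-\nu_i)/N_i$ in $M$ specified periods. Let $\chi_j\in[-1,1]$ be determined before the $j$th of these periods. Iterating (1) and applying Markov's inequality with $\theta=a/(2\kappa)$ gives

$$\mathbb P\Big(\frac1M\sum_j\chi_jX_j>a\Big)\le\exp\Big(-\frac{Ma^2}{4\kappa}\Big),\qquad0<a\le2 . \tag{4}$$

Let $g_i$ be the function in Step 3 with the true load $N_i$ in place of $\widehat N_i$. A subscript $t$ denotes the round. The *good event* is that both of the following hold.

- **(E1)** Every measurement satisfies $|\widehat N_i-N_i|\le\zeta N_i/4$.
- **(E2)** In every stage $k$ and for every $i$, we have $J^{-1}\sum_t\langle g_{it}-\widehat g_{it}\rangle_{I_i^k}\,\mathbf 1\{N_{it}\le10y_{it}\}\le\eta$.

By (4) with $M=\ell$ and $a=\zeta/4$, one measurement violates (E1) with probability at most $2e^{-10L}$.

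For (E2), the $t$th summand is $(\widehat N_{it}-N_{it})/N_{it}$ times

$$-\frac{N_{it}}{y_{it}}\,\big\langle\operatorname{sgn}(\cdot-y_{it})\big\rangle_{I_i^k}\,\mathbf 1\{N_{it}\le10y_{it}\}.$$

This factor lies in $[-10,10]$ and is determined before the measurement. By (4) with $M=J\ell$ and $a=\eta/10$, each inequality in (E2) fails with probability at most $e^{-10L}$.

The total number of measurements is $mKJ(R+1)\le2^{36}L^7m/\varepsilon^2\le2^{9L}$. The good event therefore fails with probability at most $3\cdot2^{9L}e^{-10L}\le2^{-L}\le\delta$. From now on we assume that it holds.

#### Part 3. The ramp controls all loads

**Lemma 9.** *At the end of Step 2, every agent has $N_i\le10y_i$. Every agent with $s_i<S$ also has $N_i\ge\frac52y_i$.*

*Proof.* Hold the other agents' rules fixed. On one segment of the ramp, $N_i=w+A+pA'$ for constants $A,A'\in[0,1]$. Since $dp/ds=w+p$,

$$dN_i/ds=(w+p)A'\le N_i .$$

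Advancing by at most $x$ thus multiplies $N_i$ by at most $e^x$. By Lemma 8(b), this remains true when other agents advance at the same time.

Consider one iteration of Step 2, and use primes for values after it. We extend the formula for $\tau_i$ to $r=R$, so that $3y_i\le\tau_i\le5y_i$ throughout. Say that $i$ *moves* if $s_i<S$ and $x_i>0$.

*Upper bound.* We prove $N_i\le10y_i$ by induction. It holds initially because $y_i=c_1\ge2$. If it holds now, (E1) gives $|\widehat N_i-N_i|\le\zeta\tau_i$.

An agent that does not move keeps its forecast, and its load does not rise. An agent that moves has $N_i\le\tau_i(1-\zeta-2x_i)$. Using $e^x\le1/(1-x)$, we obtain

$$N_i'\le e^{x_i}N_i\le\tau_i(1-\zeta-x_i). \tag{5}$$

Since $x_i\le1/2<h$, the agent crosses at most one segment boundary, so $y_i'\ge y_i/2$. Hence $N_i'\le5y_i\le10y_i'$.

*Lower bound.* Define the deficit $\Delta_i=(\tau_i-N_i)^+$ if $s_i<S$, and $\Delta_i=0$ otherwise. We show that the total deficit contracts. Let $M$ contain the agents that move and the agents with $\Delta_i'>0$. All of them have $s_i<S$. Put

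$$\widetilde\tau_i=\tau_i-y_i(x_i+\zeta)/S .$$

For $i\in M$, we claim that $\Delta_i'\le\widetilde\tau_i-N_i'$. There are two cases.

- If $\Delta_i'>0$, then $s_i'=s_i+x_i$. Since $1/R=\zeta/S$ and $y_i'\le y_i$, we have $\tau_i'\le\widetilde\tau_i$.
- If $\Delta_i'=0$, then $i$ moves. Since $y_i/S\le\tau_i$, inequality (5) gives $N_i'\le\widetilde\tau_i$.

Only members of $M$ change their rules, and they enlarge them. By Lemma 8(b),

$$\sum_i\Delta_i'\le\sum_M(\widetilde\tau_i-N_i')\le\sum_M(\widetilde\tau_i-N_i).$$

The definition of $x_i$ gives $\tau_i-\widehat N_i\le\tau_i(2x_i+2\zeta)$. Hence $\Delta_i\le\tau_i(2x_i+3\zeta)\le15y_i(x_i+\zeta)$. For $i\in M$, it follows that $\widetilde\tau_i-N_i\le(1-\frac1{15S})\Delta_i$. Therefore

$$\sum_i\Delta_i'\le\Big(1-\frac1{15S}\Big)\sum_i\Delta_i .$$

The total deficit starts at no more than $20m$. After $R\ge30LS$ iterations it is at most $20me^{-2L}\le w/4$. Since $y_i\ge w/2$, an agent with $s_i<S$ ends with $N_i\ge3y_i-w/4\ge\frac52y_i$. ∎

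#### Part 4. Each stage finds the self-consistent profile

**Lemma 10.** *In every stage, $\|\widehat y^{\,k}-y^k\|_1\le\alpha$, where $\alpha=1000\eta=\varepsilon/(6K)$.*

*Proof.* Write $y^*=y^k$, $F=F^k$, $I_i=I_i^k$ and $\widehat\psi_i=\widehat N_i/y_i-1$.

*Regret of one agent.* We drop the index $i$. Lemma 9 and (E1) give $-1\le\widehat\psi\le10$, so $|\widehat g|\le12$. The construction of the ramp gives $0<d(y)\le d(y^+)\le2d(y)$. Therefore

$$\int\widehat g\,d\mu=-\widehat\psi\,d(y)+d(y^+)-d(y)\le(1-\widehat\psi)\,d(y).$$

If $s<S$, Lemma 9 and (E1) give $\widehat\psi\ge1$, so the integral is nonpositive.

If $s=S$, then $y=c_{3L}$. Each step from $c_{j-1}$ to $c_j$ halves either $c$ or $d(c)$, and both sequences decrease. The value $c$ can be halved at most $\log_2(8m)\le L$ times, so $d(y)\le2^{-2L}\le\eta$.

In both cases $\int\widehat g\,d\mu\le2\eta$, and hence $\int e^{\eta\widehat g}d\mu\le\exp(146\eta^2)$. The product of these normalizing constants over the stage equals $\langle\exp(\eta\sum_t\widehat g_t)\rangle_{\mathcal Z}$. Restrict this average to an interval $I\subset\mathcal Z$ of length at least $\xi$ and apply Jensen's inequality. Since $\ln(4/\xi)\le3L$, we get

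$$\frac1J\sum_t\langle\widehat g_t\rangle_I\le\frac{\ln(4/\xi)}{\eta J}+146\eta\le150\eta . \tag{6}$$

We always have $w\le\widehat N\le2$. So $\widehat\psi\ge0$ when $y\le w$, and $\widehat\psi\le0$ when $y\ge2$. It follows that, almost everywhere, $\widehat g\ge-\widehat\psi$ on $[w/2,w]$ and $\widehat g\ge\widehat\psi$ on $[2,4]$.

Apply (6) to these two intervals, and then to $I_i$ together with (E2) and Lemma 9. For every agent,

$$\Big|\frac1J\sum_t\widehat\psi_{it}\Big|\le150\eta,\qquad\frac1J\sum_t\langle g_{it}\rangle_{I_i}\le151\eta . \tag{7}$$

*Adding the regrets.* Fix a round, and a point $z\in\prod_iI_i$ with $z_i\notin\{y_i,y_i^+\}$ for all $i$. Compare the rules used in Step 3 with the cutoffs $\beta_i(z_i)$, whose loads are $F(z)$. The rule of $P_i$ is at least as generous as this cutoff if $z_i>y_i^+$, and at most as generous if $z_i<y_i$. Lemma 8(a) gives

$$\sum_i\Big[(N_i-F_i(z))\operatorname{sgn}(z_i-y_i)+2F_i(z)\,\mathbf 1\{y_i<z_i<y_i^+\}\Big]\ge0 .$$

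Each $F_i(z)$ has coefficient $\pm1$ here. Replacing $F(z)$ by $F(y^*)=y^*$ thus changes the sum by at most $2^Lm\xi\le\eta$. Next use the identity and the inequality

$$N_i-y_i^*=y_i^*\Big(\frac{N_i}{y_i}-1\Big)-\frac{N_i}{y_i}(y_i^*-y_i), \tag{8}$$

$$(y_i^*-y_i)\operatorname{sgn}(z_i-y_i)\ge|y_i^*-y_i|-2\xi .$$

Since $N_i/y_i\le10$ and $20m\xi\le\eta$, they yield

$$\sum_i\frac{N_i}{y_i}\,|y_i-y_i^*|\le\sum_iy_i^*\,g_i(z_i)+2\eta .$$

Average over $z$ and over the rounds. By (7) and $\|y^*\|_1\le2$,

$$\frac1J\sum_t\sum_i\frac{N_{it}}{y_{it}}\,|y_{it}-y_i^*|\le304\eta . \tag{9}$$

Finally, (8) also holds with $\widehat N_i$ in place of $N_i$. Average that version over the rounds, and use $\widehat N_{it}\le2N_{it}$ together with (7) and (9):

$$\|\widehat y^{\,k}-y^*\|_1\le2\cdot150\eta+2\cdot304\eta\le\alpha. \qquad ∎$$

#### Part 5. From forecasts to cutoffs

**Lemma 11.** *For $k<K$, $\|y^{k+1}-y^k\|_1\le2\|\widehat y^{\,k}-y^k\|_1$.*

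*Proof.* Put $u^k=a^k+2^{-k}y^k$, so that $G(u^k)=y^k$. Let $f=y^{k+1}-y^k$ and $e=\widehat y^{\,k}-y^k$. Step 4 gives

$$u^{k+1}-u^k=2^{-k-1}(f+e).$$

Choose signs with $\varsigma_i(f_i+e_i)=|f_i+e_i|$. By (3), $\sum_i\varsigma_if_i\le0$. Hence $\|f+e\|_1\le\sum_i\varsigma_ie_i\le\|e\|_1$, and so $\|f\|_1\le2\|e\|_1$. ∎

Lemmas 10 and 11 give $\|\widehat y^{\,k}-y^K\|_1\le(2K+1)\alpha\le\varepsilon/2$ for every $k<K$. Moreover,

$$a^K-y^K=\sum_{k<K}2^{-k-1}(\widehat y^{\,k}-y^K)-2^{-K}y^K,$$

$$\|G(a^K)-y^K\|_1=\|G(a^K)-G(a^K+2^{-K}y^K)\|_1\le2^{L+1-K}.$$

Therefore

$$\|G(a^K)-a^K\|_1\le\varepsilon/2+2^{2-L}\le3\varepsilon/4 .$$

At the output cutoffs,

$$\nu_i-q_i=G_i(a^K)-a_i^K+\widehat b_i/\lambda .$$

If $\nu_i>q_i$, then $\nu_i>0$ and so $\widehat b_i<2$. The agent then contributes at most $|G_i(a^K)-a_i^K|+2/\lambda$ to the imbalance. If $\nu_i\le q_i$ and $\widehat b_i>0$, it contributes at most $|G_i(a^K)-a_i^K|$. Otherwise it contributes nothing. Thus

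$$\mathcal I(\widehat b)\le3\varepsilon/4+2m/\lambda=\varepsilon. \qquad ∎$$

### A.4 Proof of Theorem 4: The Centralized Lower Bound

We use two standard inequalities between divergences: $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Put $\phi=\frac15\min\{1,\sqrt{\kappa/T}\}$, and draw $\theta$ uniformly from $\{\pm1\}^{m/2}$. Scores are zero, fits are i.i.d. uniform on $[0,1]$, and $q_i=1/(4m)$.

Each cohort has $g$ blocks of equal size. Each block independently selects one agent, choosing $P_{2j-1}$ with probability $(1+\theta_j\phi)/m$ and $P_{2j}$ with probability $(1-\theta_j\phi)/m$. Its arms find only that agent acceptable. For each $\theta$, Lemma 1(a) bounds the dispersion by $\kappa$.

Flipping $\theta_j$ changes the law of one block by a $\chi^2$-divergence of $8\phi^2/(m(1-\phi^2))\le11\phi^2/m$. The two laws of the full data therefore satisfy $\mathrm{KL}\le11T\phi^2/\kappa\le1/2$, and so $\mathrm{TV}\le1/2$.

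Let $x$ be the probability that a uniform fit meets the cutoff of $P_{2j-1}$. This agent contributes $|(1+\theta_j\phi)x-1/4|/m$ to the imbalance. The formula also covers nonpositive cutoffs, because the agent is then over-enrolled. For every $x$, the contributions under the two values of $\theta_j$ sum to

$$\frac2m\max\{|x-1/4|,\ \phi x\}\ge\frac{\phi}{4m}.$$

Integrate against the common part of the two laws, which has mass at least $1/2$. The expected contribution is then at least $\phi/(16m)$. Summing over the $m/2$ pairs gives $\mathbb E\,\mathcal I\ge\phi/32$ on average over $\theta$, and hence for some $\theta$. ∎

### A.5 Proof of Theorem 5: Incentives of Agents

Fix $i$ and put $\bar b=\min\{2,\max\{0,b_i\}\}\le\gamma_i$. Let $W$ be the event that the arm would accept an offer from $P_i$, given the other agents' cutoffs. Put $V=\mathbb E[(U_i-\bar b)^+\mathbf 1_W]$.

Any rule with expected enrollment $\nu'$ earns at most

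$$V+\bar b\nu'-\gamma_i(\nu'-q_i)^+\le V+\bar bq_i .$$

The cutoff $b_i$ earns exactly $V+\bar b\nu_i-\gamma_i(\nu_i-q_i)^+$. The gain from deviating is thus at most $\bar b(q_i-\nu_i)+\gamma_i(\nu_i-q_i)^+$. This is at most $\gamma_i$ times the contribution of $P_i$ to $\mathcal I(b)$. ∎

### A.6 Proof of Theorem 6: Stability and Fairness

Condition on the state. Deleting all arms shows that $\operatorname{Inst}\le n$, which proves the bound when $\varepsilon=1/2$. Otherwise $L=O(\ln(2nB))$. By Lemma 1(a) and Theorem 3, the algorithm uses

$$T=O(mL^{10}/\varepsilon^2)=O(n\varepsilon)$$

arms, and $\mathbb E\,\mathcal I(\widehat b)\le\varepsilon+2\delta=3\varepsilon$. If $T\ge n$, the bound again follows from $\operatorname{Inst}\le n$.

Suppose $T<n$. Delete the first $T$ arms, and let $M_i$ count the remaining arms matched to $P_i$. Set $Q_i'=M_i$ if $\widehat b_i>0$, and $Q_i'=\max\{M_i,Q_i\}$ otherwise.

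If a remaining arm prefers $P_i$ to its match, then $P_i$ did not pull it, so $0\le U_i<\widehat b_i$. In that case $P_i$ has no vacancy under $Q'$, and every remaining arm that it holds has higher utility. This proves stability of the repaired matching. It also proves the fairness claim, for any value of $\varepsilon$.

The quota changes satisfy

$$\sum_i|Q_i'-Q_i|\le n\,\mathcal I(\widehat b)+\sum_i|M_i-n\nu_i(\widehat b)| .$$

Given $\widehat b$, each $M_i$ is binomial with parameters $n-T$ and $\nu_i$. The last sum therefore has expectation at most $T+\sum_i\sqrt{n\nu_i}\le T+\sqrt{mn}$. Altogether,

$$\mathbb E\operatorname{Inst}\le2T+3n\varepsilon+\sqrt{mn}=O(n\varepsilon). \qquad ∎$$

### A.7 Proof of Theorem 7: The Cost of Irrevocable Decisions

**The market.** Put $\phi=Q^{-1/3}/4$, split the agents into $m/2$ pairs, and draw $\theta$ uniformly from $\{\pm1\}^{m/2}$. Pair $j$ has two types of arms, each with probability $(1+\theta_j\phi)/(2m)$. Both types find only the two agents of the pair acceptable, and they rank them in opposite orders. With the remaining probability, which is at least $1/4$, an arm finds no agent acceptable.

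Scores are zero. Given an arm's type, its fits are independent. Its fit at its second choice is uniform on $[1/2,1]$, and all other fits are uniform on $[0,1/2]$. Thus $B=2$.

Call the first $\lfloor\phi n\rfloor$ arms *early*. Call pair $j$ *typical* if each of its two types has

- a total count within $\phi Q/2$ of its mean $(1+\theta_j\phi)Q$, and
- at least $\phi Q/2$ early arms.

The total counts have variance at most $2Q$, whereas $(\phi Q)^2=Q^{4/3}/16$. The early counts are binomial with mean $(1+o(1))\phi Q$. By Chebyshev's inequality, a pair is typical with probability at least $7/8$ once $Q\ge Q_0$.

**A cheap repair reveals the sign.** Fix an optimal repair of $\mathcal M$. Let $k_j$ count the deleted arms and quota changes that belong to pair $j$, so that $\sum_jk_j\le\operatorname{Inst}(\mathcal M)$. After the repair, the agents of a pair hold only arms of that pair. Let $X_j$ count the early arms of pair $j$ that $\mathcal M$ does not match to their first choice. Suppose that the pair is typical and $k_j<\phi Q/4$.

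*Case $\theta_j=+1$.* The pair has at least $2Q+\phi Q$ arms, so some arm remains unmatched after the repair. Its second choice prefers it to every arm of the other type. By stability, no remaining arm of the other type is matched to that agent, which is its first choice. Hence $X_j\ge\phi Q/2-k_j>\phi Q/4$.

*Case $\theta_j=-1$.* Each type has at most $Q-\phi Q/2$ arms, and each repaired quota exceeds $Q-\phi Q/4$. So one of the two agents has a vacancy. By stability, it holds every remaining arm that ranks it first. The other agent then holds arms of only one type, and it also has a vacancy. Every remaining arm of the pair thus has its first choice, and $X_j\le k_j<\phi Q/4$.

In both cases, comparing $X_j$ with $\phi Q/4$ identifies $\theta_j$.

**Early arms cannot reveal the sign.** Decisions are irrevocable, so $X_j$ depends only on the early arms and the mechanism's randomness. Flipping $\theta_j$ changes the law of one arm by a $\chi^2$-divergence of at most

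$$\frac{4\phi^2}{m(1-\phi)}+\frac{16\phi^2}{m^2}\le\frac{16\phi^2}m .$$

The two laws of the early arms therefore satisfy $\mathrm{KL}\le16\phi^3n/m=1/2$, and so $\mathrm{TV}\le1/2$. Any test of $\theta_j$ based on them errs with probability at least $1/4$.

It follows that $\mathbb P(k_j\ge\phi Q/4)\ge1/4-1/8=1/8$. Summing over the pairs gives

$$\mathbb E\operatorname{Inst}(\mathcal M)\ge\frac m2\cdot\frac18\cdot\frac{\phi Q}4=\frac{mQ^{2/3}}{256}$$

on average over $\theta$, and hence for some $\theta$. ∎
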